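\documentclass[12pt]{amsproc}

\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\etol}{\epsilon_{\mathrm{tol}}}

\title[Approximating the modulus of a family of walks]{Approximating the modulus
of a family of walks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Albin, Darabi Sahneh,
Goering and Poggi-Corradini on the termination and accuracy of their algorithm
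for $p$-modulus. It needs neither a reduction to finite families nor Clarkson's
inequalities. It also improves the error bound for the extremal density to one
that is asymptotically sharp.
\end{abstract}
\maketitle

\section{Introduction}

Modulus began in function theory, with the extremal length of Beurling and
Ahlfors \cite{ahl}, and was brought to graphs by Duffin \cite{duff} and Schramm
\cite{schramm}, among others. In \cite{ADGP}, Albin, Darabi Sahneh, Goering and
Poggi-Corradini treat arbitrary families of walks on a finite graph and compute
their modulus by imposing one constraint at a time. They prove
\cite[Theorem 9.1]{ADGP} that this algorithm stops, and that its output is close
to both the modulus and the extremal density.

Their proof rests on two substantial results. For termination, the family is
replaced by a finite one with the same admissible densities. This is a form of
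Dickson's lemma \cite{dickson}, proved in \cite[Section 7]{ADGP} by induction on
the number of edges. For the density, both of Clarkson's inequalities
\cite{clarkson} are quoted. The later accounts known to us keep these tools:
\cite{AP} recalls the reduction and the theorem, and \cite[Section 6.1]{ABPPW}
again obtains stability of the extremal density from Clarkson's inequalities.

In this note we remove both results by exploiting the nonnegativity of
densities. If densities $\rho_k$ converge to $\sigma$ and $0<\theta<1$, then
eventually $\rho_k\ge\theta\sigma$ on every edge. This compares the lengths of
all walks at once, however many hops they make, and termination follows in a few
lines. In particular we do not reprove Dickson's lemma in another form: the
argument applies equally to real edge multiplicities, for which the reduction is
false. To estimate the density we differentiate the energy along the segment
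from the output to the extremal density. The tools needed are the
Bolzano--Weierstrass theorem, the mean value theorem, and the inequalities of
H\"older and Minkowski.

These steps have classical relatives. The algorithm is a cutting-plane method,
and it is standard to study such methods through a cluster point of the iterates
\cite{CG,kelley,BF}. The usual arguments assume uniformly Lipschitz or compactly
indexed constraints (see, e.g., \cite[Lemma 3.4]{SP}), which fails for infinite
families of walks. The comparison $\rho_k\ge\theta\sigma$ takes the place of that
assumption. It is also what makes a concave function on an orthant lower
semicontinuous, compare \cite{GKR}. Adding two variational inequalities is a
familiar way to estimate errors \cite{falk}. The monotonicity bounds that we
derive are versions, for nonnegative functions, of those used for the
$p$-Laplacian \cite{GM}, and the constant $p-1$ is the one in the optimal uniform
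convexity of $L^p$ \cite{BCL}. Our contribution is the resulting proof of the
theorem, with its sharper bounds.

After fixing notation, we record one lemma and prove the theorem in
Section~\ref{ssec:alg}. The remainder is supplementary. Two examples show that
the new bounds are sharp, and the same lemma gives a direct proof of the other
theme of \cite{ADGP}, the link between Beurling's criterion and the
Karush-Kuhn-Tucker conditions.

\section{Notations and Definitions}

Let $G=(V,E)$ be a finite graph, let $1<p<\infty$, and put $q\defeq p/(p-1)$.
Write $m(\ga,e)$ for the number of times that a walk $\ga$ uses the edge $e$. For
$h:E\to\R$ set
\[
\ell_h(\ga)\defeq\sum_{e\in E}m(\ga,e)h(e),\qquad
\cE_p(h)\defeq\|h\|_p^p=\sum_{e\in E}|h(e)|^p .
\]
These are the {\sf $h$-length} of $\ga$ and the {\sf energy} of $h$. We usually
omit the variable $e$ from sums over edges. A {\sf density} is a function
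$\rho:E\to[0,\infty)$.

\begin{definition}
For a family of walks $\Ga$, the set $A(\Ga)$ of {\sf admissible} densities
consists of those $\rho$ with $\ell_\rho(\ga)\ge1$ for all $\ga\in\Ga$. The
{\sf $p$-modulus} $\Mod_p(\Ga)$ is the infimum of $\cE_p$ on $A(\Ga)$, and an
admissible density attaining it is {\sf extremal}.
\end{definition}

All walks are assumed to make at least one hop, since otherwise no density is
admissible. Then $A(\Ga)$ is closed, convex, and contains the constant $1$. So an
extremal density exists by compactness, and it is unique by strict convexity. It
vanishes identically exactly when $\Ga$ is empty.

\section{A necessary condition for extremality}

\begin{lemma}[First Variation]\label{lem:var}
If $\rho$ is extremal for $\Ga$ and $\sigma\in A(\Ga)$, then
\[
\sum\rho^{p-1}(\sigma-\rho)\ge0 .
\]
\end{lemma}

\begin{proof}
For $0\le t\le1$ the density $\rho+t(\sigma-\rho)$ is admissible, so its energy
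is smallest at $t=0$. The right derivative of the energy there is
$p\sum\rho^{p-1}(\sigma-\rho)$.
\end{proof}

\section{Termination and accuracy of the algorithm}

\subsection{Algorithm}\label{ssec:alg}

The input is a nonempty, possibly infinite, family of walks $\Ga$, a tolerance
$0<\etol<1$, and a routine $\texttt{shortest}(\rho)$ that returns a walk of least
$\rho$-length in $\Ga$, with ties broken in any way. The algorithm of \cite{ADGP}
starts from $\Ga'=\varnothing$ and $\rho=0$ and repeats the following steps.
\begin{enumerate}
\item Let $\ga=\texttt{shortest}(\rho)$.
\item If $\ell_\rho(\ga)^p\ge1-\etol$, stop and output $\Ga'$ and $\rho$.
\item Add $\ga$ to $\Ga'$, and replace $\rho$ by the extremal density of $\Ga'$.
\end{enumerate}
Set
\[
\theta\defeq(1-\etol)^{1/p},\qquad \delta\defeq1-\theta .
\]
Then $0<\delta\le\etol$, and the stopping test reads $\ell_\rho(\ga)\ge\theta$.

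\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and let $\rho^\star$ be the extremal density of $\Ga$. The
algorithm stops after finitely many passes, and its output satisfies
\begin{equation}\label{eq:mod}
0\le\frac{\Mod_p(\Ga)-\Mod_p(\Ga')}{\Mod_p(\Ga)}\le\etol
\end{equation}
and
\begin{equation}\label{eq:new}
d\defeq\frac{\|\rho^\star-\rho\|_p}{\|\rho^\star\|_p}\le
\begin{cases}
\delta^{1/p}, & p\ge2,\\[2pt]
\bigl(\delta/(p-1)\bigr)^{1/2}, & 1<p<2.
\end{cases}
\end{equation}
In particular,
\begin{equation}\label{eq:old}
d\le
\begin{cases}
2^{1-1/p}(p\etol)^{1/p}, & p\ge2,\\[2pt]
2^{1/p}\bigl(p\etol/(p-1)\bigr)^{1-1/p}, & 1<p<2.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Theorem 9.1 of \cite{ADGP} consists of termination, \eqref{eq:mod} and
\eqref{eq:old}. The bound \eqref{eq:new} has a better constant when $p\ge2$ and a
better exponent when $p<2$.
\end{remark}

\begin{proof}
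Write $M\defeq\Mod_p(\Ga)=\|\rho^\star\|_p^p$. At the start of every pass, $\rho$
is extremal for $\Ga'$, and $\rho^\star\in A(\Ga')$ because $\Ga'\subset\Ga$.
Hence
\begin{equation}\label{eq:bound}
\|\rho\|_p^p=\Mod_p(\Ga')\le M .
\end{equation}

\emph{Termination.} Suppose that the algorithm runs forever, and let $\rho_k$ and
$\ga_k$ be the density and the walk tested in the $k$th pass. By
\eqref{eq:bound}, a subsequence of $(\rho_k)$ converges to a density $\sigma$.
For each fixed $k$ we have $\ell_{\rho_j}(\ga_k)\ge1$ for all $j>k$, and so
$\ell_\sigma(\ga_k)\ge1$. For $k$ far enough along the subsequence,
$\rho_k\ge\theta\sigma$ on each of the finitely many edges: this is trivial where
$\sigma=0$, and follows from $\theta<1$ where $\sigma>0$. For such $k$,
\[
\ell_{\rho_k}(\ga_k)\ge\theta\,\ell_\sigma(\ga_k)\ge\theta ,
\]
so the algorithm stops in the $k$th pass, a contradiction.

\emph{The modulus.} When the algorithm stops, a shortest walk has $\rho$-length
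at least $\theta$, so $\rho/\theta\in A(\Ga)$. Thus
$\|\rho\|_p^p\ge\theta^pM=(1-\etol)M$, which with \eqref{eq:bound} gives
\eqref{eq:mod}.

\emph{The density.} For $0\le t\le1$ put
\[
h\defeq\rho^\star-\rho,\qquad u_t\defeq(1-t)\rho+t\rho^\star,\qquad
g(t)\defeq\sum u_t^{p-1}h .
\]
Lemma~\ref{lem:var} for $\Ga'$, with competitor $\rho^\star$, says that
$g(0)\ge0$. The same lemma for $\Ga$, with competitor $\rho/\theta$, says that
$\sum(\rho^\star)^{p-1}\rho\ge\theta M$, that is, $g(1)\le\delta M$. Therefore
\begin{equation}\label{eq:key}
g(1)-g(0)=\sum\bigl((\rho^\star)^{p-1}-\rho^{p-1}\bigr)(\rho^\star-\rho)
\le\delta M .
\end{equation}

Let $p\ge2$. For $a>b\ge0$ we have
$a^{p-1}-b^{p-1}\ge a^{p-2}(a-b)\ge(a-b)^{p-1}$. So each term of the sum in
\eqref{eq:key} is at least $|h|^p$, and $d^p\le\delta$.

Let $p<2$, and sum only over the edges where $h\ne0$. On these edges $u_t>0$ for
$0<t<1$. By the mean value theorem and \eqref{eq:key}, some $t\in(0,1)$ satisfies
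$g'(t)=(p-1)\sum u_t^{p-2}h^2\le\delta M$. Also
$\|u_t\|_p\le\|\rho^\star\|_p$, by \eqref{eq:bound} and the triangle inequality.
H\"older's inequality, applied to
$|h|^p=(u_t^{p-2}h^2)^{p/2}(u_t^p)^{1-p/2}$, now gives
\[
\|h\|_p^2\le\|u_t\|_p^{2-p}\sum u_t^{p-2}h^2
\le\frac{\delta}{p-1}\,\|\rho^\star\|_p^2 .
\]
This proves \eqref{eq:new}.

Since $\delta\le\etol$, the bound \eqref{eq:old} is immediate for $p\ge2$. For
$p<2$ we have $q>2$, and $d\le2$ by \eqref{eq:bound}. Hence
$d^q\le2^{q-2}d^2\le2^{q-1}q\,\etol$, which is \eqref{eq:old} raised to the power
$q$.
\end{proof}

\begin{remark}
The proofs of termination and \eqref{eq:mod} hold unchanged for $p=1$, with any
choice of minimizers. Note also that $\texttt{shortest}$ may return any shortest
walk of $\Ga$. It is never required to stay inside a finite subfamily chosen in
advance.
\end{remark}

\begin{remark}
We did not use that the numbers $m(\ga,e)\ge0$ are integers. The theorem
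therefore holds for infinite families of objects with real usage, in the sense of
\cite{AP}, provided that $A(\Ga)\ne\varnothing$ and that $\texttt{shortest}$
exists. For such families no finite reduction need exist. For instance, take the
usage vectors $(s,1/s)$, $1\le s\le2$, on two edges. The admissible density
$(1/(2s),s/2)$ gives length exactly $1$ only to the object with parameter $s$. A
slightly smaller multiple of it is then admissible for any given finite subfamily
that omits this object, but not for the whole family.
\end{remark}

\subsection{Examples}

In both examples below, $\delta\to0$ and the ratio of the two sides of
\eqref{eq:new} tends to $1$ as $n\to\infty$. So neither the exponents nor the
constants in \eqref{eq:new} can be improved.

\subsubsection{A cycle, for $p\ge2$}

Let $G$ be a cycle with $n+1\ge3$ edges. For each edge, let $\Ga$ contain one
simple path with $n$ hops that avoids it. Adding the $n+1$ constraints shows that
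an admissible density has mean at least $1/n$, so $\rho^\star\equiv1/n$ by
convexity. Choose $\etol$ so that $\delta=1/n$. After one pass, $\rho$ equals
$1/n$ on the chosen path and $0$ on the remaining edge. Every other path has
length $1-1/n=\theta$, so the algorithm stops, with $d^p=1/(n+1)$.

\subsubsection{Two edges in series, for $1<p<2$}

Let $G$ be a path with two edges $e_+$ and $e_-$. Any pair of positive
multiplicities is realized by a walk that goes back and forth on $e_+$, arrives
at the middle vertex, and then goes back and forth on $e_-$. Let
$\Ga=\{\ga,\ga'\}$, with multiplicities $(n+1,n-1)$ and $(n,n)$ respectively. By
the equality case of H\"older's inequality, a single walk with multiplicities $m$
has extremal density $m^{q-1}/\sum m^q$. For $\ga'$ this is the constant
$1/(2n)$. That constant also gives $\ga$ length $1$, so it is $\rho^\star$.

Let the initial tie be broken in favor of $\ga$, and write $s=1/n$. After one
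pass,
\[
\frac{\rho(e_\pm)}{\rho^\star(e_\pm)}
=\frac{2(1\pm s)^{q-1}}{(1+s)^q+(1-s)^q}=1\pm(q-1)s+O(s^2).
\]
Choose $\etol$ so that
\[
\delta=1-\ell_\rho(\ga')=\rho(e_+)-\rho(e_-)=(q-1)s^2+O(s^3).
\]
The algorithm then stops. Since $q-1=1/(p-1)$, both $d$ and
$(\delta/(p-1))^{1/2}$ equal $(q-1)s+O(s^2)$.

\section{Beurling's criterion and the Karush-Kuhn-Tucker conditions}

Let $\rho$ be extremal for a nonempty family of walks $\Ga$. Following
\cite{ADGP,AP}, call $\tilde\Ga\subset\Ga$ a {\sf Beurling subfamily} if its
walks have $\rho$-length $1$ and
\[
\sum\rho^{p-1}h\ge0\quad\text{for every $h:E\to\R$ with $\ell_h\ge0$ on
$\tilde\Ga$.}
\]
In \cite[Theorems 4.4 and 8.1]{ADGP} such subfamilies come from the finite
reduction and Lagrangian duality. One can instead perturb $\rho$ directly, in the
spirit of Badger's argument for Fuglede modulus \cite{badger}.

\begin{proposition}[Converse of Beurling's Criterion]
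Let $S\defeq\{e\in E:\rho(e)>0\}$. The walks of $\Ga$ that have $\rho$-length $1$
and use only edges of $S$ form a finite Beurling subfamily $\tilde\Ga$.
\end{proposition}

\begin{proof}
Walks in $S$ of $\rho$-length less than $2$ make a bounded number of hops, so
there are finitely many of them. In particular $\tilde\Ga$ is finite. Suppose
that $\ell_h\ge0$ on $\tilde\Ga$. Put $\sigma=\rho+th$ on $S$ and $\sigma=1$ off
$S$, with $t>0$ so small that $\sigma\ge\rho/2$. Then $\ell_\sigma(\ga)\ge1$ if
$\ga$ leaves $S$, if $\ell_\rho(\ga)\ge2$, or if $\ga\in\tilde\Ga$. The finitely
many other walks of $\Ga$ have $\ell_\rho(\ga)>1$, so $\sigma\in A(\Ga)$ once $t$
is small enough. Lemma~\ref{lem:var} gives $t\sum\rho^{p-1}h\ge0$.
\end{proof}

Farkas' lemma states that if $v\cdot h\ge0$ whenever
$x_1\cdot h,\dots,x_r\cdot h\ge0$, then $v$ is a nonnegative combination of
$x_1,\dots,x_r$. Applied to $\tilde\Ga$, it yields multipliers
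$\lambda_\ga\ge0$, supported on finitely many walks of $\rho$-length $1$, with
\[
p\,\rho(e)^{p-1}=\sum_{\ga}\lambda_\ga\, m(\ga,e)\qquad\text{for all } e\in E .
\]
Together with admissibility, these are the Karush-Kuhn-Tucker conditions.
Conversely, any such multipliers satisfy
$p\sum\rho^{p-1}h=\sum_\ga\lambda_\ga\ell_h(\ga)$ for every $h$, so
$\{\ga:\lambda_\ga>0\}$ is a Beurling subfamily.

\section{Conclusion}

The algorithm of \cite{ADGP} stops because its iterates are bounded and length is
monotone and homogeneous in the density. Its output is accurate because
$\rho^\star$ is admissible for $\Ga'$ while $\rho/\theta$ is admissible for
$\Ga$. Our termination argument gives no bound on the number of passes, so it
does not explain the small iteration counts observed in the experiments of
\cite{ADGP}.

\end{document}
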